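# CONDITIONAL QUANTILE DISTANCES FOR SPARSELY OBSERVED GAUSSIAN PROCESSES, WITH A SHARP INEQUALITY FOR QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

When two random trajectories are seen only through a few noisy measurements, the $L_2$ distance between them has to be predicted. Peng and Müller (2008) use its conditional root mean square, which is a metric. We ask whether the conditional median, or an upper prediction limit, is also a metric. For independent Gaussian trajectories with Gaussian errors, we show that the conditional $\alpha$-quantile is a metric for every $\alpha\ge\alpha_*=0.7848\ldots$, whatever the covariance, the design and the data. For every $\alpha\le 0.6826\ldots$ the triangle inequality can fail, although the median is a metric when all subjects share their measurement times. The intermediate range of levels is not settled. The main tool is a sharp inequality: the $\alpha$-quantile is subadditive over squared norms of independent Gaussian vectors, with arbitrary means, covariances and dimensions, if and only if $\alpha\ge\alpha_*$. This extends a theorem of Székely and Bakirov, in which each summand is the square of one centered normal variable.

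*Key words and phrases.* Functional data analysis, Gaussian quadratic form, metric in function space, prediction limit, subadditivity of quantiles.

**1. Introduction.** In longitudinal studies and online auctions, a subject often contributes only one or two measurements, and the distance between two underlying trajectories remains uncertain after the data have been seen. Building on Yao, Müller and Wang (2005), Peng and Müller (2008) summarize its conditional distribution by the root mean square. They prove that this summary is a metric and use it to cluster bidders.

Quantiles of the same distribution are equally natural summaries. The median is the best predictor under absolute loss, and it does not depend on whether one predicts the distance or its square. An upper quantile is a prediction limit, which allows one to state that two trajectories are close with a given probability. Probabilities of this kind are used in clustering uncertain data [Kriegel and Pfeifle (2005)]. We therefore ask which conditional quantiles are metrics.

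Suppose trajectories $i$ and $k$ are within distance $r$ with conditional probability $0.8$, and trajectories $k$ and $j$ are within $r'$ with the same probability. Bonferroni's inequality places $i$ and $j$ within $r+r'$ with probability at least $0.6$. The triangle inequality for quantiles demands $0.8$. We show that under normality this stronger statement holds at all levels from $0.7848\ldots$ upward, and that it can be false for the median.

The closest earlier result we know of is due to Székely and Bakirov (2003). For independent standard normal $g_k$ and weights $a_k\ge0$, they show that the $\alpha$-quantile of $\sum a_kg_k^2$ is at most the sum of the $\alpha$-quantiles of its terms when $1-\alpha\le0.215$. The constant $\alpha_*$ is theirs. Conditional distances lead to summands that are noncentral and of arbitrary rank, and we prove by a different method that the critical level stays the same.

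For jointly normal scalars, subadditivity of quantiles of the absolute value at levels $\alpha\ge1/2$ follows from Lubin, Bienstock and Vielma (2015), who also show that the underlying convexity can fail in dimension two. Results for general light-tailed variables [Chen et al. (2026)] concern the limit $\alpha\to1$ for fixed distributions, whereas a metric requires one level that is valid for all data. Distances between independent spherical normal vectors have been studied as probabilistic metric spaces [Schweizer and Sklar (1983), Chapter 10]. In that language, we establish Menger's inequality with the minimum rule, for arbitrary covariances, at probabilities of at least $\alpha_*$.

Section 2 defines the distances and states the results. Consequences for clustering are given in Section 3, and limitations in Section 4. The proofs are collected in the Appendix.

**2. Quantile distances for sparse and irregular data.** Let $X_1,\ldots,X_n$ be independent copies of a Gaussian process on a compact interval $\mathcal T$, with continuous mean $\mu$ and continuous covariance $C\ne0$. We observe

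$$Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le n_i,\tag{2.1}$$

where the errors are independent $N(0,\sigma^2)$ variables, independent of the trajectories, and $\sigma^2>0$. We condition on the measurement times.

Write $X_i=\mu+\sum_k\xi_{ik}\phi_k$, where $(\lambda_k,\phi_k)$ are the eigenvalues and eigenfunctions of $C$. Given all data $\mathbf Y=(\mathbf Y_1,\ldots,\mathbf Y_n)$, the trajectories are still independent and Gaussian. The vector of the first $K$ scores of subject $i$ has conditional mean and covariance

$$m_i=\Lambda B_i^T\Sigma_i^{-1}(\mathbf Y_i-\boldsymbol\mu_i),\qquad \Gamma_i=\Lambda-\Lambda B_i^T\Sigma_i^{-1}B_i\Lambda.\tag{2.2}$$

Here $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K)$, $B_i=(\phi_k(T_{il}))_{l,k}$, $\boldsymbol\mu_i=\mathrm E\mathbf Y_i$ and $\Sigma_i=\mathrm{cov}(\mathbf Y_i)$.

2.1. *Definition and metric properties.* For $0<\alpha<1$, let $Q_\alpha(R)=\inf\{y:P(R\le y)\ge\alpha\}$. With $D(i,j)=\|X_i-X_j\|_2$, define

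$$D_\alpha(i,j)=\inf\{r:P(D(i,j)\le r\mid\mathbf Y_i,\mathbf Y_j)\ge\alpha\}.\tag{2.3}$$

The truncated version $D_\alpha^{(K)}$ uses only the first $K$ scores. For $i\neq j$, it is the $\alpha$-quantile of the length of a $N(m_i-m_j,\Gamma_i+\Gamma_j)$ vector.

Let $x_*=0.768\ldots$ be the unique positive solution of $P(\chi_1^2>2x)=e^{-2x}$, and set

$$\alpha_*=1-e^{-2x_*}=0.7848\ldots,\qquad \alpha_0=P(\chi^2_1\le1)=0.6826\ldots.$$

Thus $\alpha_*$ is the level at which the quantile of $\chi_2^2$ is twice that of $\chi_1^2$.

THEOREM 2.1. *Let $\alpha_*\le\alpha<1$. If $Z_1,Z_2,Z_3$ are independent Gaussian elements of a separable Hilbert space, with arbitrary means and covariances, then*

$$Q_\alpha(\|Z_1-Z_2\|)\le Q_\alpha(\|Z_1-Z_3\|)+Q_\alpha(\|Z_3-Z_2\|).\tag{2.4}$$

*Consequently, in model (2.1), $D_\alpha$ and all $D_\alpha^{(K)}$ are metrics on the set of subjects, for every design and all values of the data.*

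A restriction on the level is necessary.

THEOREM 2.2. *For each $0<\alpha\le\alpha_0$ there is a model (2.1), with two nonzero eigenvalues, smooth eigenfunctions and two uniformly distributed measurement times per subject, in which*

$$D_\alpha(1,2)>D_\alpha(1,3)+D_\alpha(3,2)$$

*with positive probability.*

For the median, this failure requires an irregular design, as the next result shows. Its proof adapts the scalar argument of Lubin, Bienstock and Vielma (2015).

PROPOSITION 2.1. *Suppose the $\Gamma_i$ are positive multiples of one positive definite matrix. This holds if $K=1$, or if $\lambda_K>0$ and all subjects have the same measurement times. Then $D_\alpha^{(K)}$ satisfies the triangle inequality for all choices of the vectors $m_i$ if and only if $\alpha\ge1/2$.*

Letting $K$ increase shows that $D_\alpha$ is a metric for $\alpha\geq1/2$ under a common design.

2.2. *A sharp inequality for quadratic forms.* Theorem 2.1 is derived from the following result.

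THEOREM 2.3. *Let $0<\alpha<1$. The inequality*

$$Q_\alpha\Big(\sum_{l=1}^N\|U_l\|^2\Big)\le\sum_{l=1}^NQ_\alpha(\|U_l\|^2)\tag{2.5}$$

*holds for all $N$ and all independent Gaussian elements $U_1,\ldots,U_N$ of a separable Hilbert space, with arbitrary means and covariances, if and only if $\alpha\ge\alpha_*$.*

Throughout, $g,g_1,g_2,\ldots$ are independent standard normal variables, $\Phi$ is their distribution function, and $G=g^2/2$. The squared norm of a nonsingular Gaussian vector has the distribution of

$$R=\sum_{k=1}^da_k(g_k+\delta_k)^2,\qquad a_1\ge\cdots\ge a_d>0.\tag{2.6}$$

The difficulty in (2.5) is that each summand has arbitrarily many parameters. The next result replaces it by a mixture of translates of a single scaled $\chi_1^2$ variable, without changing a prescribed quantile.

PROPOSITION 2.2. *Let $R$ be of the form (2.6) and let $q>0$. There exist $a>0$ and a random variable $S\ge0$, independent of $G$, such that*

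$$P(R-q>y)\le P\{a(G-S)>y\}\qquad\text{for all real }y,$$

*with equality for $y\le0$.*

The essential point is that $S\ge0$, so that none of the translates starts above $q$.

2.3. *Estimation.* Substituting estimates of $\mu$, $C$, $\sigma^2$, $\lambda_k$ and $\phi_k$ in (2.2) gives $\hat m_i$ and $\hat\Gamma_i$. We assume that the $\hat\Gamma_i$ are nonnegative definite, as they are when $\hat C$ is nonnegative definite and $\hat\sigma^2>0$.

For $i\ne j$, let $\hat D_\alpha^{(K)}(i,j)$ be the $\alpha$-quantile of the length of a $N(\hat m_i-\hat m_j,\hat\Gamma_i+\hat\Gamma_j)$ vector, and put $\hat D_\alpha^{(K)}(i,i)=0$. The required distribution function is a one-dimensional integral [Imhof (1961)].

PROPOSITION 2.3. *For $\alpha\ge\alpha_*$, $\hat D^{(K)}_\alpha$ satisfies the triangle inequality in every sample, whether or not model (2.1) holds. Suppose that the model holds and that $\hat m_i-m_i$ and $\hat\Gamma_i-\Gamma_i$ tend to zero in probability for each fixed $i$ and $K$. Then, for $i\ne j$,*

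$$\lim_{K\to\infty}\lim_{n\to\infty}\hat D_\alpha^{(K)}(i,j)=D_\alpha(i,j)\quad\text{in probability},$$

$$\lim_{K\to\infty}\lim_{n\to\infty}P\{D(i,j)\le\hat D_\alpha^{(K)}(i,j)\}=\alpha.$$

The consistency assumption holds under the conditions of Lemma A.1 of Peng and Müller (2008).

**3. Clustering with prediction limits.** Farthest-point clustering chooses $L$ centers successively, each as far as possible from those already chosen, and assigns every subject to its nearest center. In any finite metric space, the largest cluster diameter it produces is at most twice the smallest attainable value [Gonzalez (1985)]. Combining this fact with Theorems 2.1 and 2.3, applied conditionally on $\mathbf Y$, gives the following statements.

COROLLARY 3.1. *Assume model (2.1) and let $\alpha\ge\alpha_*$.*

1. *For any chain of subjects $i_0,\ldots,i_N$,*
$$P\Big\{D(i_0,i_N)\le\sum_{l=1}^N D_\alpha(i_{l-1},i_l)\Bigm|\mathbf Y\Big\}\ge\alpha.$$
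2. *Suppose some partition into $L$ groups has $P\{D(i,j)\le\Delta\mid\mathbf Y\}\ge\alpha$ for each pair within a group. Then farthest-point clustering based on $D_\alpha$ has the same property with $2\Delta$ in place of $\Delta$.*
3. *Let $c_i$ be a cluster center assigned to subject $i$ on the basis of the data, and let $q_i$ be the conditional $\alpha$-quantile of $\|X_i-c_i\|_2^2$. Then*
$$P\Big\{\sum_i\|X_i-c_i\|_2^2\le\sum_iq_i\Bigm|\mathbf Y\Big\}\ge\alpha.$$

The level needs no adjustment for the length of the chain in the first statement, or for the number of subjects in the third. The second statement applies to each pair separately.

**4. Discussion.** Both normality and the $L_2$ geometry matter. Without normality, take $Z_3=0$ and let $Z_1$ and $-Z_2$ be independent, each equal to $0$ with probability $\alpha$ and to $1$ otherwise. Then (2.4) fails. For the $\ell_1$ norm on $\mathbb R^4$, choose $c$ with $P(|g|\le c)=\alpha$ and take

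$$Z_1=(c+g_1,c-g_1,0,0),\qquad Z_2=(0,0,c+g_2,c-g_2),\qquad Z_3=0.$$

Both quantiles on the right of (2.4) equal $2c$, whereas $P(\|Z_1-Z_2\|_1\le4c)=\alpha^2$. So no level works for this norm, even under normality.

Theorem 2.3 is sharp, but we have not determined the exact set of levels at which (2.4) always holds. By continuity, the example for $\alpha_0$ also works at slightly higher levels, and our passage from (2.5) to (2.4) may lose something. In particular, the upper quartile remains undecided, while the customary 80%, 90%, 95% and 99% upper prediction limits are all metrics.

## APPENDIX

We use two classical results.

- Marginals of log-concave functions are log-concave [Prékopa (1973)].
- For a Gaussian measure $\gamma$ on $\mathbb R^K$, nonempty compact convex sets $A,A'$ and $0<t<1$,
$$\Phi^{-1}\{\gamma(tA+(1-t)A')\}\ge t\Phi^{-1}\{\gamma(A)\}+(1-t)\Phi^{-1}\{\gamma(A')\}$$
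[Ehrhard (1983)].

We also use *continuity of quantiles*: if $R_n\to R$ in distribution and the support of $R$ is an interval or a point, then $Q_\alpha(R_n)\to Q_\alpha(R)$ for all $0<\alpha<1$. This applies to the norm of any Gaussian element, since a Gaussian measure has connected support. Such an element is the limit in probability of its first $K$ coordinates plus an independent $N(0,K^{-2}I_K)$ vector. It therefore suffices to prove (2.4) and (2.5) for nonsingular Gaussian vectors in $\mathbb R^K$.

Below, $I_0$ and $I_1$ denote the modified Bessel functions.

**Comparison with chi-square mixtures.**

LEMMA A.1. *Let $R$ be of the form (2.6) with $a_1=1/2$, and independent of $G$. Then $R+G$ has a density $p$, positive on $(0,\infty)$, such that $e^xp(x)$ is nondecreasing and log-concave.*

PROOF. The variable $(g_1+\delta_1)^2/2+G$ is half a noncentral $\chi_2^2$ variable. Its density is $e^{-x}J(x)$, where

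$$J(x)=e^{-\delta_1^2/2}I_0(\delta_1\sqrt{2x})\,\mathbf 1(x\ge0).$$

We have $I_0(w)=\prod_l(1+w^2/j_l^2)$, with $j_l$ the positive zeros of the ordinary Bessel function of order zero. Hence $J$ is nondecreasing and log-concave, which settles the case $d=1$.

For $d>1$, put $\rho(v)=\sum_{k\ge2}a_k(v_k+\delta_k)^2$. Then

$$e^xp(x)=(2\pi)^{-(d-1)/2}\int_{\mathbb R^{d-1}}J(x-\rho(v))\,e^{\rho(v)-\|v\|^2/2}\,dv.$$

This is nondecreasing in $x$ and positive for $x>0$. The first factor of the integrand is log-concave in $(x,v)$, because $\rho$ is convex. The second is log-concave because all $a_k\le1/2$. Prékopa's theorem completes the proof. □

PROOF OF PROPOSITION 2.2. By scaling, assume $a_1=1/2$. Let $p$ be as in Lemma A.1, with distribution function $F$. Being a log-concave density, $p$ has bounded variation and is locally Lipschitz on $(0,\infty)$. We write $p'$ for its right derivative. The idea is to deconvolve $G/\theta$ from $R$ and to follow the signs of the result.

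For $0<\theta\le1$ and $y>0$, let

$$\nu_\theta(y)=\frac1\pi\int_\theta^1e^{-ty}\sqrt{(t-\theta)(1-t)}\,dt\ \ge0.$$

The Stieltjes transform of the semicircle gives, for $u\ge0$,

$$\int_0^\infty e^{-uy}\nu_\theta(y)\,dy=u+\frac{1+\theta}2-\sqrt{(u+\theta)(u+1)}.\tag{A.1}$$

Let $\zeta_\theta$ be the finite signed measure with an atom $\theta^{-1/2}p(0+)$ at zero and density $\theta^{-1/2}p\,\psi_\theta$ on $(0,\infty)$, where

$$\psi_\theta(x)=\frac{p'(x)}{p(x)}+\frac{1+\theta}2-\int_0^\infty\frac{p(x-y)}{p(x)}\,\nu_\theta(y)\,dy.$$

By log-concavity, $p'/p$ is nonincreasing and $p(x-y)/p(x)$ is nondecreasing in $x$. Thus $\psi_\theta$ is nonincreasing.

The Laplace transform of $p$ is $(1+u)^{-1/2}\mathrm Ee^{-uR}$. By (A.1), that of $\zeta_\theta$ is $(1+u/\theta)^{1/2}\mathrm Ee^{-uR}$. So $\zeta_\theta$ has total mass one, and its convolution with the law of $G/\theta$ is the law of $R$. Writing $F_\theta(x)=\zeta_\theta((-\infty,x])$, we obtain

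$$P(R\le x)=\mathrm EF_\theta(x-G/\theta).\tag{A.2}$$

Next we choose $\theta$. The quantity

$$F_\theta(q)=\theta^{-1/2}\Big\{p(q)+\frac{1+\theta}2F(q)-\int_0^\infty F(q-y)\nu_\theta(y)\,dy\Big\}$$

is continuous in $\theta$. By (A.1) with $u=0$, it is at least $\theta^{-1/2}p(q)$, and so tends to infinity as $\theta\downarrow0$. On the other hand, $\psi_1=p'/p+1\ge0$ by Lemma A.1, so $\zeta_1$ is a probability measure and $F_1(q)\le1$. Fix $\theta$ with $F_\theta(q)=1$.

For this choice, $\zeta_\theta((q,\infty))=0$. Monotonicity of $\psi_\theta$ now has two consequences.

- We have $\psi_\theta\ge0$ on $(0,q)$, since otherwise $(q,\infty)$ would have negative mass. The restriction of $\zeta_\theta$ to $[0,q]$ is therefore the law of a random variable $W$.
- We have $F_\theta(x)\ge1$ for $x>q$. Indeed, if $\psi_\theta(x)\ge0$, then $(q,x]$ has nonnegative mass. If $\psi_\theta(x)<0$, then $(x,\infty)$ has negative mass.

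Thus $F_\theta(x)\ge P(W\le x)$ for all $x$, with equality for $x\le q$. Take $W$ independent of $G$. By (A.2), $P(R\le x)\ge P(W+G/\theta\le x)$, again with equality for $x\le q$. The assertion follows with $a=1/\theta$ and $S=\theta(q-W)$. □

**The inequality for mixtures.** Let $H(y)=P(G>y)$, and let $h(y)=e^{-y}/\sqrt{\pi y}$ be the density of $G$. If $G_1,G_2$ are independent copies of $G$ and $\omega$ is a uniform angle, polar coordinates give

$$P(G_1+bG_2>y)=\mathrm Ee^{-y/C_b},\qquad C_b=\cos^2\omega+b\sin^2\omega,\tag{A.3}$$

for $y\ge0$ and $0\le b\le1$.

The case $b=0$ shows that $e^{2y}H(y)$ is strictly convex. It equals one at zero, has slope $-\infty$ there, and is unbounded. Hence $x_*$ is well defined, and

$$H(y)<e^{-2y}\qquad\text{for }0<y<x_*.\tag{A.4}$$

Evaluating both sides gives $0.768<x_*<0.769$.

We need bounds for $M(w)=e^{2w}/\{2\pi I_0(w)^2\}$, which has the representation

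$$M(w)^{-1/2}=\int_0^2e^{-wu}\,\frac{(1-u/2)^{-1/2}}{\sqrt{\pi u}}\,du.\tag{A.5}$$

The sign-change arguments in the next two lemmas are of a standard type [Karlin (1968)].

LEMMA A.2. *For all $w\ge0$,*

$$M(w)\ge\max\{5w/7,\ \ 0.902(w-0.23),\ \ w-0.346\}.$$

PROOF. We have $M'=2M(1-I_1/I_0)>0$. We first show that $M$ lies above each of its tangents of slope at most one. Let $A(w-c)$ be the tangent at $w_1$, with $0<A\le1$. Then $c<w_1$, and only $w>c$ needs attention. For such $w$, (A.5) gives

$$\{A(w-c)\}^{-1/2}-M(w)^{-1/2}=\int_0^\infty e^{-wu}\eta(u)\,du,$$

where

$$\eta(u)=\frac{A^{-1/2}e^{cu}-(1-u/2)^{-1/2}\mathbf 1(u<2)}{\sqrt{\pi u}}.$$

The function $-\frac12\log A+cu+\frac12\log(1-u/2)$ is concave on $[0,2)$, is nonnegative at zero, and tends to $-\infty$ at $2$. So there is $u_0\in[0,2)$ such that $\eta\le0$ on $(u_0,2)$ and $\eta\ge0$ elsewhere.

Tangency means that $e^{-w_1u}\eta(u)$ integrates every affine function to zero. Let $\ell$ be the affine function that agrees with the convex function $e^{(w_1-w)u}$ at $u_0$ and $2$. Then

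$$\int_0^\infty e^{-wu}\eta(u)\,du=\int_0^\infty\{e^{(w_1-w)u}-\ell(u)\}e^{-w_1u}\eta(u)\,du\ge0,$$

because the integrand on the right is nonnegative. This proves the claim about tangents.

Tabulated Bessel functions [Abramowitz and Stegun (1964), Table 9.8] give the following values.

| $w$ | $e^{-w}I_0(w)$ | $e^{-w}I_1(w)$ | $M(w)$ | $M'(w)$ |
|---|---|---|---|---|
| 0.5 | 0.645035 | 0.156421 | 0.3825 | 0.5795 |
| 0.8 | 0.524149 | 0.194499 | 0.5793 | 0.7287 |
| 1.5 | 0.367434 | 0.219039 | 1.1789 | 0.9522 |
| 2.0 | 0.308508 | 0.215269 | 1.6722 | 1.0108 |

By the first three rows, $M(w)$ is bounded below on $[0,\infty)$ by each of

$$0.579w+0.092,\qquad0.728w-0.004,\qquad0.952w-0.25.$$

The first line exceeds $5w/7$ for $w\le0.5$, and the second does so for $w\ge0.5$. Next, $0.902(w-0.23)$ is below $5w/7$ for $w\le1$ and below the third line for $w\ge1$. Finally, $M'(w_1)=1$ for some $w_1\in(1.5,2)$. The third line gives $w_1-M(w_1)\le0.346$, so the tangent at $w_1$ yields the last bound. □

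LEMMA A.3. *Let $G_1,G_2,S_1,S_2$ be independent, with $S_l\ge0$ and $\mathrm EH(S_l)=1-\alpha_*$ for $l=1,2$. Then, for $0<b\le1$,*

$$P\{(G_1-S_1)+b(G_2-S_2)>0\}\le1-\alpha_*.$$

PROOF. Write $x=x_*$, so that $H(x)=e^{-2x}=1-\alpha_*$, and denote the probability by $\Pi$.

For $0<t\le1$, regard $e^{-ty}$ as a function of $H(y)$. Its derivative is $t\sqrt{\pi y}\,e^{(1-t)y}$, which increases with $y$ and hence decreases with $H(y)$. The function is concave, and Jensen's inequality gives

$$\mathrm Ee^{-tS_l}\le e^{-tx},\qquad0<t\le1.\tag{A.6}$$

By (A.3), $\Pi=\mathrm E\exp\{-(S_1+bS_2)/C_b\}$. If $b=1$, (A.6) finishes the proof. Let $b<1$. Since $b/C_b\le1$, we can still apply (A.6) to $S_2$, and obtain

$$\Pi\le\mathrm Ek(S_1),\qquad k(y)=\mathrm E\exp\{-(y+bx)/C_b\}.$$

The variable $1/C_b$ has density $\{\pi t\sqrt{(t-1)(1-bt)}\}^{-1}$ on $(1,1/b)$. Therefore, for $y>0$,

$$-k'(y)=\int_1^\infty\frac{e^{-ty}r(t)}{\pi\sqrt{t-1}}\,dt,\qquad h(y)=\int_1^\infty\frac{e^{-ty}}{\pi\sqrt{t-1}}\,dt,\tag{A.7}$$

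where $r(t)=e^{-btx}(1-bt)^{-1/2}\mathbf 1(t<1/b)$. Put $\beta=(1-b)/(2b)$ and $w=\beta(y+bx)$. Substituting $t=1+\beta u$ and using (A.5), we find

$$\Big\{\frac{k'(y)}{h(y)}\Big\}^2=r(1)^2\frac{\beta y}{M(w)}=\frac{L(b,w)}{M(w)},\tag{A.8}$$

with

$$L(b,w)=\frac{e^{-2bx}}{1-b}\Big\{w-\frac{(1-b)x}2\Big\}.$$

*Case 1: $b\le2/5$.* We show that $L(b,w)\le M(w)$.

Suppose first that $w\le x$. The factor $e^{-2bx}/(1-b)$ is convex in $b$, equals one at $b=0$, and is less than $0.902$ at $b=2/5$. It is therefore at most one. The factor in braces is at most $w-0.3x\le0.7w$. Hence $L(b,w)\le5w/7\le M(w)$.

Suppose next that $w\ge x$. With $v=1/(1-b)\ge1$,

$$\frac{\partial^2L}{\partial b^2}=2e^{-2bx}\big[wv\{x^2+(v-x)^2\}-x^3\big]\ge0.$$

So it suffices to check the endpoints, where $L(0,w)\le w-0.384$ and $L(2/5,w)\le0.902(w-0.23)$. Lemma A.2 applies to both.

By (A.8), $-k'\le h$. Integration over $(y,\infty)$ gives $k\le H$, and so $\Pi\le\mathrm EH(S_1)=1-\alpha_*$.

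*Case 2: $2/5<b<1$.* Let $\kappa=-k'(x)/h(x)>0$. At $y=x$ we have $\beta y=w/(1+b)\le5w/7\le M(w)$. By (A.8), $\kappa\le r(1)$.

On $(1,1/b)$, the logarithmic derivative of $r$ is

$$b\Big\{\frac1{2(1-bt)}-x\Big\}\ge b\Big(\frac56-x\Big)>0.$$

Thus $r-\kappa$ is nonnegative on $(1,1/b)$ and negative on $(1/b,\infty)$. By (A.7), the function

$$e^{y/b}\{-k'(y)-\kappa h(y)\}=\int_1^\infty e^{(1/b-t)y}\,\frac{r(t)-\kappa}{\pi\sqrt{t-1}}\,dt$$

is increasing in $y$. It vanishes at $x$. Consequently, $k-\kappa H$ attains its maximum on $[0,\infty)$ at $x$. Since $\mathrm EH(S_1)=H(x)$, it follows that $\Pi\le k(x)$.

Finally, $k(x)=\mathrm Ee^{-2x/V}$, where $V=2C_b/(1+b)$ has mean one and satisfies $V\ge4/7$. The function $v\mapsto e^{-2x/v}$ is convex on $(0,x]$ and concave on $[x,\infty)$. It lies below its tangent at $v=1$ throughout $[x,\infty)$. It also does so at $v=4/7$, because

$$e^{-3x/2}<0.317<0.340<1-6x/7.$$

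By convexity it lies below this tangent on $[4/7,x]$ as well. Taking expectations gives $k(x)\le e^{-2x}=1-\alpha_*$. □

PROOF OF THEOREM 2.3. If $\alpha<\alpha_*$, then $y=Q_\alpha(G)<x_*$. By (A.4),

$$P(G_1+G_2>2y)=e^{-2y}>1-\alpha,$$

so (2.5) fails.

For sufficiency, consider independent $R_1,R_2$ of the form (2.6). This class is closed under independent sums, so the general case will follow by induction. Let $q_l=Q_\alpha(R_l)$ and $\mathcal A=\{R_1+R_2>q_1+q_2\}$. We must show that $P(\mathcal A)\le1-\alpha$.

Let $\alpha=\alpha_*$. By Proposition 2.2, $R_l-q_l$ is stochastically dominated by a variable $c_l(G_l-S_l)$ with $c_l>0$ and $S_l\ge0$. Equality at $y=0$ gives $\mathrm EH(S_l)=1-\alpha_*$. Take the two dominating variables independent and label them so that $c_2\le c_1$. Lemma A.3 with $b=c_2/c_1$ gives the result.

Now let $\alpha>\alpha_*$. Splitting according to which variables exceed their quantiles, we have

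$$P(\mathcal A)=(1-\alpha)^2+\alpha(1-\alpha)\Delta,$$

where

$$\Delta=P(\mathcal A\mid R_1>q_1,R_2\le q_2)+P(\mathcal A\mid R_1\le q_1,R_2>q_2).$$

At any level, the desired inequality is thus equivalent to $\Delta\le1$.

Reweighting the law of a variable (2.6) by $e^{sR}$, with $0\le s<1/(2a_1)$, gives a law of the same form with weights $a_k/(1-2sa_k)$. The probability of $\{R\le q\}$ is continuous in $s$ and tends to zero as $s\uparrow1/(2a_1)$. We can therefore reweight each $R_l$ separately so that $q_l$ becomes its $\alpha_*$-quantile.

The likelihood ratios are increasing. So the conditional laws of $R_l$ given $R_l>q_l$, and given $R_l\le q_l$, both become stochastically larger, and $\Delta$ cannot decrease. After reweighting, $\Delta\le1$ by the case already proved. Hence $\Delta\le1$ before reweighting. □

**Proofs for the distances.**

LEMMA A.4. *Let $U,W$ be independent Gaussian vectors in $\mathbb R^K$, with $U$ nonsingular and $\mathrm EW=0$. If $P(\|U+W\|\le r)\ge\alpha\ge1/2$, then $P(\|U\|\le r)\ge\alpha$.*

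PROOF. By Ehrhard's inequality, the finite function $f(w)=\Phi^{-1}\{P(\|U+w\|\le r)\}$ is concave. Hence $f(w)\le f(0)+v^Tw$ for some vector $v$, and

$$\alpha\le\mathrm E\Phi\{f(0)+v^TW\}=\Phi\Big(\frac{f(0)}{\sqrt{1+\mathrm{var}(v^TW)}}\Big).$$

As $\Phi^{-1}(\alpha)\ge0$, this implies $f(0)\ge\Phi^{-1}(\alpha)$. □

PROOF OF THEOREM 2.1. Assume that the $Z_l$ are nonsingular in $\mathbb R^K$, and let $r,r'>0$ be the two quantiles on the right of (2.4). The vectors $U=Z_1-\mathrm EZ_3$ and $V=\mathrm EZ_3-Z_2$ are independent. Lemma A.4 gives

$$Q_\alpha(\|U\|^2/r)\le r,\qquad Q_\alpha(\|V\|^2/r')\le r'.$$

By Theorem 2.3, $\|U\|^2/r+\|V\|^2/r'\le r+r'$ with probability at least $\alpha$. On this event, the Cauchy–Schwarz inequality yields

$$\|Z_1-Z_2\|^2\le(\|U\|+\|V\|)^2\le(r+r')\Big(\frac{\|U\|^2}r+\frac{\|V\|^2}{r'}\Big)\le(r+r')^2.$$

This proves (2.4).

Apply (2.4) to the conditional laws of three distinct trajectories, or of their first $K$ scores. Symmetry, $D_\alpha(i,i)=0$, and the triangle inequality with repeated indices are immediate. Since $\sigma^2>0$, the first score has positive conditional variance. Hence $D_\alpha(i,j)\ge D_\alpha^{(K)}(i,j)>0$ for $i\ne j$. □

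PROOF OF THEOREM 2.2. Let $z=\Phi^{-1}(\alpha)$ and $c=Q_\alpha(g_1^2)\le1$. As $\tau\to\infty$, Taylor's formula gives

$$\begin{aligned}P(g_1^2+\tau g_2\le c+\tau z)&=\mathrm E\Phi\Big(z+\frac{c-g_1^2}\tau\Big)\\&=\alpha+\Phi'(z)\Big\{\frac{c-1}\tau-\frac{z\,\mathrm E(c-g_1^2)^2}{2\tau^2}\Big\}+O(\tau^{-3}).\end{aligned}$$

Either $c<1$, or $c=1$ and $z>0$. In both cases we can fix $\tau$ so large that

$$Q_\alpha(g_1^2+\tau g_2)>Q_\alpha(g_1^2)+Q_\alpha(\tau g_2).\tag{A.9}$$

In $\mathbb R^2$, take $Z_1=(N^2,\sqrt2Ng_1)$, $Z_2=(-N-\tau g_2,0)$ and $Z_3=0$. As $N\to\infty$, almost surely,

$$\|Z_1\|-N^2\to g_1^2,\qquad\|Z_2\|-N\to\tau g_2,\qquad\|Z_1-Z_2\|-N^2-N\to g_1^2+\tau g_2.$$

By (A.9) and continuity of quantiles, (2.4) fails for large $N$. It still fails after a small perturbation that makes the three covariance matrices $\Gamma_1,\Gamma_2,\Gamma_3$ positive definite.

It remains to obtain these laws in model (2.1). Take $\mu=0$, $\sigma^2=1$, and $\lambda_1>\lambda_2$ so large that each $\Gamma_i^{-1}-\Lambda^{-1}$ is positive definite. Let $B_i$ be its square root. Choose six distinct interior times, two for each subject, and smooth orthonormal functions $\phi_1,\phi_2$ whose values at the times of subject $i$ are the rows of $B_i$. To construct them, interpolate the values by bumps so narrow that their Gram matrix $A$ has norm less than one. Then add $(I-A)^{1/2}$ times a smooth orthonormal pair supported away from the bumps.

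The conditional covariance of the scores is now $(\Lambda^{-1}+B_i^TB_i)^{-1}=\Gamma_i$. The conditional mean $\Gamma_iB_i^T\mathbf Y_i$ can take any value. The strict violation therefore occurs at some configuration of times and measurements, and by continuity in a neighborhood of it. This neighborhood has positive probability. □

PROOF OF PROPOSITION 2.1. Write $\Gamma_i=c_i\Gamma$, $\tau_{ij}=(c_i+c_j)^{1/2}$ and $\gamma=N(0,\Gamma)$. Fix distinct $i,j,k$ and put $\tau=\tau_{ik}+\tau_{kj}>\tau_{ij}$.

Let $\alpha\ge1/2$, $r=D_\alpha^{(K)}(i,k)$ and $r'=D_\alpha^{(K)}(k,j)$. The sets

$$\{w:\|m_i-m_k+\tau_{ik}w\|\le r\},\qquad\{w:\|m_k-m_j+\tau_{kj}w\|\le r'\}$$

have $\gamma$-measure $\alpha$. Their convex combination with weights $\tau_{ik}/\tau$ and $\tau_{kj}/\tau$ is contained in

$$A=\{w:\|m_i-m_j+\tau w\|\le r+r'\}.$$

By Ehrhard's inequality, $\gamma(A)\ge\alpha\ge1/2$, so the closed convex set $A$ contains the origin. Thus $w\in A$ implies $(\tau_{ij}/\tau)w\in A$, and $D_\alpha^{(K)}(i,j)\le r+r'$ follows.

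If $\alpha<1/2$, take $m_i=Ne$, $m_k=0$ and $m_j=-Ne$ for a unit vector $e$. As $N\to\infty$,

$$D_\alpha^{(K)}(i,j)-D_\alpha^{(K)}(i,k)-D_\alpha^{(K)}(k,j)\to\Phi^{-1}(\alpha)(e^T\Gamma e)^{1/2}(\tau_{ij}-\tau)>0.\qquad\square$$

PROOF OF PROPOSITION 2.3. The first assertion is (2.4) for independent $N(\hat m_i,\hat\Gamma_i)$ vectors. Continuity of quantiles gives $\hat D_\alpha^{(K)}(i,j)\to D_\alpha^{(K)}(i,j)$ in probability as $n\to\infty$. It also gives $D_\alpha^{(K)}(i,j)\to D_\alpha(i,j)$ as $K\to\infty$.

The conditional law of $D(i,j)$ given $\mathbf Y_i,\mathbf Y_j$ has no atoms. The coverage probability therefore converges first to $P\{D(i,j)\le D_\alpha^{(K)}(i,j)\}$, and then to $P\{D(i,j)\le D_\alpha(i,j)\}=\alpha$. □
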